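# A Short Proof of Schnabel's Theorem on Restricted Minimum Norm Quasi-Newton Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schnabel found the symmetric quasi-Newton update which is closest to the current matrix, in a weighted Frobenius norm, among those that leave its action on a given subspace unchanged. We give a two-paragraph proof of his theorem, for every symmetric nonsingular weight and every subspace satisfying his feasibility conditions. Each term of his correction has one fixed vector as a factor, and the difference of two feasible matrices annihilates the weighted form of that vector. Minimality and uniqueness then follow together from the Pythagorean identity. We also recover the restricted DFP and BFGS updates under his positivity assumptions, and determine when his general problem for the inverse has a solution.

## 1. Introduction

A quasi-Newton method for minimizing a function on $R^n$ carries a symmetric approximation $B$ to the Hessian. After a step $s$, along which the gradient changes by $y$, it replaces $B$ by a symmetric $\bar B$ satisfying the quasi-Newton equation $\bar Bs=y$. Write $r=y-Bs$ and $\langle a,b\rangle=a^Tb$. Many familiar updates have the form

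$$
\hat B=B+\frac{rv^T+vr^T}{\langle v,s\rangle}-\frac{\langle r,s\rangle\,vv^T}{\langle v,s\rangle^2}. \tag{1.1}
$$

The choice $v=y$ gives the Davidon-Fletcher-Powell (DFP) update. The same rule applied to $B^{-1}$, with $s$ and $y$ exchanged, gives the Broyden-Fletcher-Goldfarb-Shanno (BFGS) update. Following Greenstadt (1970) and Goldfarb (1970), Dennis and Moré (1977) proved that for symmetric nonsingular $M$, the Frobenius norm of $M(\bar B-B)M$ is minimized by (1.1) with $v=M^{-2}s$.

The algorithm of Davidon (1975) imposes the further condition that $\bar B-B$ vanish on a subspace $Z$. Schnabel (1978, Theorem 3.4) proved that when $s\notin Z$ and $r\perp Z$, the minimizer is still (1.1), with $v$ now a projection of $M^{-2}s$. This is the theorem we reprove. His argument compares the candidate with an arbitrary competitor on a specially chosen orthonormal basis.

The theorem can also be extracted from results on several simultaneous equations. Schnabel (1983) treated that problem for particular weights, and Gower and Gondzio (2014) solved it for general weights by Lagrange multipliers. Adhikari and Alam (2013) gave an unweighted solution by the singular value decomposition. For the unrestricted problem, the simplest treatment we know is that of Güler, Gürtuna and Shevchenko (2009), who solve a least squares problem in the space of symmetric matrices.

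Our proof draws on two of these sources. The use of orthogonality among symmetric matrices is the viewpoint of Güler, Gürtuna and Shevchenko; for $Z=\{0\}$ our argument is essentially the easy half of theirs. The fact that all feasible matrices agree on the vector $M^2v$ is one step of Schnabel's proof. Our observation is that, from this viewpoint, that single step already proves optimality, whatever the dimension of $Z$.

Section 2 fixes the notation for norms and projections. Section 3 proves the theorem and then its consequences for the DFP, inverse and BFGS updates. Section 4 compares the proof with the earlier ones. No result from the cited papers is assumed.

## 2. Background on Norms and Projections

All matrices are real and $n\times n$. The symbol $\perp$ refers to the ordinary scalar product of vectors. The main theorem needs only the next two definitions.

*Definition 2.1.* For symmetric nonsingular $M$, the weighted Frobenius inner product and norm are

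$$
\langle A,D\rangle_M=\sum_{i,j}(MAM)_{ij}(MDM)_{ij},\qquad \|A\|_M=\langle A,A\rangle_M^{1/2}.
$$

For a rank-one matrix $A=ab^T$ the definition reads

$$
\langle ab^T,D\rangle_M=\sum_{i,j}(Ma)_i\,(MDM)_{ij}\,(Mb)_j=a^TM^2DM^2b. \tag{2.1}
$$

*Definition 2.2.* Let $G$ be symmetric positive definite and $U$ a subspace of $R^n$. The projection of $x$ orthogonal to $U$ in the metric $G$ is the unique vector $p\in x+U$ with $Gp\perp U$.

This is the usual orthogonal projection for the scalar product $a^TGb$. Schnabel's vector $v$ is the projection of $M^{-2}s$ orthogonal to $M^{-2}Z$ in the metric $M^2$. By definition, then, it is the unique vector satisfying

$$
M^2v\in s+Z,\qquad v\perp Z. \tag{2.2}
$$

The following lemma is used only to identify the DFP and BFGS cases.

**LEMMA 2.3.** *Let $B$ be symmetric positive definite, and $Z$ a subspace with $y-Bs\perp Z$. Let $P$ be the matrix projecting orthogonal to $BZ$ in the metric $B^{-1}$, and put $\hat y=Py$, $\hat s=P^Ts$. Then for some $z_0\in Z$,*

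$$
\hat s=s-z_0,\qquad \hat y=y-Bz_0,\qquad \hat s\perp BZ,\qquad \hat y\perp Z.
$$

*Proof.* Definition 2.2 says that $Px\in x+BZ$ and $Px\perp Z$ for every $x$. Thus $\hat y=y-Bz_0\perp Z$ for some $z_0\in Z$. Then $B(s-z_0)=\hat y-(y-Bs)\perp Z$, so $s-z_0\perp BZ$. Hence $\langle s,Px\rangle=\langle s-z_0,Px\rangle=\langle s-z_0,x\rangle$ for all $x$, which means $P^Ts=s-z_0$. ∎

## 3. Minimum Norm Restricted Updates

Theorem 3.1 is Schnabel's main theorem, together with an exact expression for the excess of every competitor. Corollary 3.2 specializes it to the restricted DFP update, and Theorem 3.3 applies it to inverses. Throughout, $r=y-Bs$ and

$$
S=\{\bar B\mid \bar B\text{ symmetric},\ \bar Bs=y,\ (\bar B-B)z=0\text{ for all }z\in Z\}.
$$

**THEOREM 3.1 (SCHNABEL (1978), THEOREM 3.4).** *Let $B,M$ be symmetric, $M$ nonsingular, and $s,y\in R^n$. Let $Z$ be a subspace with $s\notin Z$ and $r\perp Z$, and let $v$ be the projection (2.2). Then $\langle v,s\rangle>0$, the matrix $\hat B$ of (1.1) lies in $S$, and*

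$$
\|\bar B-B\|_M^2=\|\hat B-B\|_M^2+\|\bar B-\hat B\|_M^2\qquad\text{for all }\bar B\in S. \tag{3.1}
$$

*In particular, $\hat B$ is the unique solution to*

$$
\min\{\|\bar B-B\|_M\mid \bar B\in S\}. \tag{3.2}
$$

*Proof.* Since $s\notin Z$, (2.2) gives $v\neq0$ and $\langle v,s\rangle=\langle v,M^2v\rangle>0$. The matrix $\hat B-B$ is symmetric. It sends $s$ to $r$, because the two multiples of $v$ cancel, and it vanishes on $Z$, because $r,v\perp Z$. Thus $\hat B\in S$.

Let $\bar B\in S$. The symmetric matrix $D=\bar B-\hat B$ vanishes on $s$ and on $Z$, so $DM^2v=0$ by (2.2). By (2.1), for every vector $a$,

$$
\langle va^T,D\rangle_M=\langle av^T,D\rangle_M=a^TM^2DM^2v=0.
$$

Every term of $\hat B-B$ has the form $av^T$ or $va^T$. Hence $\hat B-B$ is orthogonal to $D$, and (3.1) is the Pythagorean identity. ∎

When $r\ne0$, the hypotheses on $Z$ are necessary for $S$ to be nonempty. Indeed, if $\bar B\in S$, then $(\bar B-B)s=r\neq0$ forces $s\notin Z$, and $\langle r,z\rangle=\langle s,(\bar B-B)z\rangle=0$ for $z\in Z$. So the feasibility criterion in Schnabel's Lemma 3.3 follows as well.

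To solve (3.2) for a particular weight, it is now enough to exhibit a vector satisfying (2.2).

**COROLLARY 3.2 (SCHNABEL (1978), COROLLARY 3.5).** *Let $B,s,y,Z$ be as in Theorem 3.1, with $B$ positive definite, and let $\hat s,\hat y$ be as in Lemma 2.3. If $\langle s,\hat y\rangle>0$, then the restricted DFP update*

$$
\hat B=B+\frac{(\hat y-B\hat s)\hat y^T+\hat y(\hat y-B\hat s)^T}{\langle\hat y,\hat s\rangle}-\frac{\langle\hat y-B\hat s,\hat s\rangle\,\hat y\hat y^T}{\langle\hat y,\hat s\rangle^2} \tag{3.3}
$$

*is a positive definite member of $S$. It uniquely solves (3.2) with $M=B_+^{-1/2}$ for every positive definite $B_+\in S$, including $B_+=\hat B$.*

*Proof.* Lemma 2.3 gives $\hat y-B\hat s=r$, $\langle \hat y,\hat s\rangle=\langle\hat y,s\rangle$ and $\langle r,\hat s\rangle=\langle r,s\rangle$. So (3.3) is (1.1) with $v=\hat y$. It lies in $S$, since the check above used only $r,v\perp Z$ and $\langle v,s\rangle\ne0$. Moreover,

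$$
B_+\hat s=y-Bz_0=\hat y\qquad\text{for all }B_+\in S. \tag{3.4}
$$

Write any $x\neq0$ as $p+t\hat s$ with $p\perp\hat y$. Since $\hat B\hat s=\hat y$ and $p^T\hat Bp=p^TBp$,

$$
x^T\hat Bx=p^TBp+t^2\langle\hat y,\hat s\rangle>0. \tag{3.5}
$$

Finally, if $M^2=B_+^{-1}$, then $M^2\hat y=\hat s\in s+Z$ by (3.4). Thus $v=\hat y$ satisfies (2.2), and Theorem 3.1 applies. ∎

We turn to the least change in the inverse. The first part of Schnabel's Theorem 3.6 tacitly needs two nondegeneracy conditions, which part (a) below makes explicit. Part (b) is his BFGS statement, for which both conditions hold automatically.

**THEOREM 3.3.** *Let $B,M,s,y,Z$ be as in Theorem 3.1, with $B$ nonsingular. Put $H=B^{-1}$ and $q=s-Hy$, and consider*

$$
\min\{\|\bar B^{-1}-H\|_M\mid \bar B\in S,\ \bar B\text{ nonsingular}\}. \tag{3.6}
$$

*(a) If $y\notin BZ$, let $w$ be the projection of $M^{-2}y$ orthogonal to $M^{-2}BZ$ in the metric $M^2$, and put*

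$$
\hat H=H+\frac{qw^T+wq^T}{\langle w,y\rangle}-\frac{\langle q,y\rangle\,ww^T}{\langle w,y\rangle^2}. \tag{3.7}
$$

*Problem (3.6) has a solution if and only if $y\notin BZ$ and $\hat H$ is nonsingular. The solution is then unique and equals $\hat H^{-1}$.*

*(b) Suppose that $B$ is positive definite and $\langle s,\hat y\rangle>0$, with $\hat s,\hat y$ as in Lemma 2.3. Then the restricted BFGS formula*

$$
\hat B^{-1}=H+\frac{(\hat s-H\hat y)\hat s^T+\hat s(\hat s-H\hat y)^T}{\langle\hat s,\hat y\rangle}-\frac{\langle\hat s-H\hat y,\hat y\rangle\,\hat s\hat s^T}{\langle\hat s,\hat y\rangle^2} \tag{3.8}
$$

*defines a positive definite $\hat B\in S$. It uniquely solves (3.6) with $M=B_+^{1/2}$ for every positive definite $B_+\in S$, including $B_+=\hat B$.*

*Proof.* (a) If $y=Bz$ with $z\in Z$, every member of $S$ annihilates $s-z\ne0$, so (3.6) is infeasible.

Suppose $y\notin BZ$, and define $S'$ like $S$, with $(H,y,s,BZ)$ in place of $(B,s,y,Z)$. For nonsingular $\bar B$, the equation $\bar Bz=Bz$ is equivalent to $\bar B^{-1}(Bz)=H(Bz)$. Hence inversion is a bijection between the nonsingular members of $S$ and those of $S'$. Also $\langle q,Bz\rangle=-\langle r,z\rangle=0$ for $z\in Z$. Theorem 3.1 therefore applies to the new data, and shows that $\hat H$ is the unique member of $S'$ nearest to $H$. This settles the case of nonsingular $\hat H$.

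Now let $\hat H$ be singular and $\bar H\in S'$ nonsingular. The determinant of $H_t=\hat H+t(\bar H-\hat H)\in S'$ is a polynomial in $t$ which is nonzero at $t=1$. So $H_t$ is nonsingular for some $t\in(0,1)$. By (3.1) for $S'$, this $H_t$ is strictly nearer to $H$ than $\bar H$ is. Thus (3.6) has no solution.

(b) Since $Py=\hat y\neq0$, we have $y\notin BZ$. By Lemma 2.3, $\hat s-H\hat y=q$ and $y-\hat y\in BZ$. As $q,\hat s\perp BZ$, the right side of (3.8) is (3.7) with $w=\hat s$. By the feasibility check in Theorem 3.1 it lies in $S'$, and hence it maps $\hat y=y-Bz_0$ to $s-z_0=\hat s$.

As in (3.5), its quadratic form at $p+t\hat y$, with $p\perp\hat s$, equals $p^THp+t^2\langle\hat s,\hat y\rangle$. So it is positive definite, and its inverse lies in $S$. If $M^2=B_+$, then (3.4) gives $M^2\hat s=\hat y\in y+BZ$. Together with $\hat s\perp BZ$, this shows that $\hat s$ is the vector $w$ of part (a), and the claim follows. ∎

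Both exceptional cases in (a) occur under the hypotheses printed in Schnabel's Theorem 3.6. In $R^3$, take $B=M=I$, $s=e_1+e_2$ and $y=e_1$. If $Z$ is spanned by $e_1$, then $y\in BZ$. If $Z$ is spanned by $e_3$, then $\hat H=I+e_1e_2^T+e_2e_1^T$, which annihilates $e_1-e_2$. These examples do not affect his main theorem or his DFP and BFGS conclusions.

## 4. Summary and Conclusions

We have proved Schnabel's theorem in its full generality from a feasibility check, the equation $DM^2v=0$, and the definition of the Frobenius inner product. Simplicity is partly a matter of judgment, so we list the steps of the earlier proofs that are no longer needed.

The original proof begins with the same feasibility check and then takes five steps:

1. It rewrites the weighted candidate correction in terms of the weighted competitor.
2. It shows that the two agree on $Mv$.
3. On the orthogonal complement of $Mv$, it expresses one as a projection of the other and applies a spectral norm bound.
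4. It sums over an adapted orthonormal basis, using the invariance of the Frobenius norm.
5. It obtains uniqueness from strict convexity.

We keep only the second step. Identity (2.1) replaces the other four, and it yields the equality (3.1) in place of an inequality.

The proofs for several equations treat the constraints as $(\bar B-B)X=[r,0,\dots,0]$, where the columns of $X$ are $s$ and a basis of $Z$. Gower and Gondzio introduce and eliminate two matrix multipliers. Adhikari and Alam pass to singular vector coordinates, set a free block to zero, and transform back using a pseudoinverse. Their results are more general, but to reach Theorem 3.1 one must still reduce a block formula to (1.1) and identify $v$.

The method of Güler, Gürtuna and Shevchenko determines the full orthogonal complement of the feasible directions and solves for a multiplier vector. Carried over directly to the restricted problem, it would involve $1+\dim Z$ such vectors.

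These later methods derive their formulas, whereas ours, like Schnabel's, verifies a given one. In exchange, the proof of Theorem 3.1 needs no basis, matrix factorization, multiplier or norm estimate, and no separate argument for uniqueness.

## References

- B. ADHIKARI & R. ALAM (2013), "Structured mapping problems for linearly structured matrices," arXiv:1309.2522.
- W. C. DAVIDON (1975), "Optimally conditioned optimization algorithms without line searches," *Math. Programming*, v. 9, pp. 1–30.
- J. E. DENNIS & J. J. MORÉ (1977), "Quasi-Newton methods, motivation and theory," *SIAM Rev.*, v. 19, pp. 46–89.
- D. GOLDFARB (1970), "A family of variable-metric methods derived by variational means," *Math. Comp.*, v. 24, pp. 23–26.
- R. M. GOWER & J. GONDZIO (2014), "Action constrained quasi-Newton methods," arXiv:1412.8045.
- J. GREENSTADT (1970), "Variations on variable-metric methods," *Math. Comp.*, v. 24, pp. 1–18.
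- O. GÜLER, F. GÜRTUNA & O. SHEVCHENKO (2009), "Duality in quasi-Newton methods and new variational characterizations of the DFP and BFGS updates," *Optim. Methods Softw.*, v. 24, pp. 45–62.
- R. B. SCHNABEL (1978), "Minimum norm symmetric quasi-Newton updates restricted to subspaces," *Math. Comp.*, v. 32, pp. 829–837.
- R. B. SCHNABEL (1983), *Quasi-Newton Methods Using Multiple Secant Equations*, Report CU-CS-247-83, University of Colorado, Boulder.
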